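# A Short Proof of the Capacity Bound for Multilayer Networks with Shared Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a neural architecture measures how many input patterns it can map to prescribed outputs. For layered threshold networks with shared weights, Kröner and Moratz [7] proved that it is $\mathcal O\big(\frac{\beta\hat d}{a}\ln\hat t\big)$. Here $\beta$ is the number of node classes, $\hat\alpha$ their largest size, $\hat d$ the largest indegree, $a$ the number of outputs, and $\hat t=\hat\alpha\beta/a\ge2$.

We prove this theorem from the definitions by one induction, one product and one substitution. The induction shows that each free weight costs a factor $\lambda$ and each evaluation of a node a factor $1+1/\lambda$, for any $\lambda\ge1$. A single choice of $\lambda$ then leaves a linear inequality for the capacity. For $p$ free weights and $q$ computing nodes the result is $\frac2a\big(1+p\log_2\frac{3q}{a}\big)$.

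## 1 Introduction

In convolutional and time delay networks many nodes use the same weight vector. Such a network has far fewer parameters than connections, and one expects its capacity to be governed by the parameters. The main theorem of Kröner and Moratz [7, Theorem 4] confirms this for threshold nodes. Their proof transforms the architecture, applies Cover's counting formula [4] to each node class, and refers to a thesis for the final estimates.

The simplest earlier method we know for bounds of this kind is that of Baum and Haussler [3]; see also [5] and [1, Chapter 6]. Shawe-Taylor [10] extended their results to shared weights and several outputs. The method has five steps:

- (a) Bound the number of patterns of one node by a binomial sum, using either the recursion of Schläfli [8] and Cover [4], or Sauer's lemma and the Vapnik-Chervonenkis dimension of half-spaces.
- (b) Estimate this sum by $(\mathrm e n/d)^d$, for $d$ weights and $n\ge d$ points.
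- (c) Multiply along the network.
- (d) Merge the unequal factors, by a convexity inequality or by passing to maxima.
- (e) Solve an inequality in which the number of inputs occurs both as a base and as an exponent.

The same scheme, with a different count in (a), is used in [2]. Its shortest textbook versions [9, Chapter 20], [11, Section 7.4] give $\mathcal O(p\log p)$. This is too weak for the theorem of [7], whose logarithm does not contain the indegree.

Our proof keeps the Schläfli-Cover recursion and the product (c). It needs no binomial sums and none of the steps (b), (d), (e). The recursion is applied directly to the expression $\lambda^d(1+1/\lambda)^n$. This expression is itself familiar: with $\lambda=n/d$ it appears in the usual proof of (b) [6, Chapter 3]. Our contribution is to make it the induction hypothesis and to use one value of $\lambda$ for the whole network, independent of the number of inputs. The factors then combine by adding exponents, and the last inequality is linear.

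Section 2 fixes the model. Section 3 treats first one node class and then the whole architecture, without using any cited result. Section 4 comments on the proof.

## 2 Definitions

We use the model of [7]. An *architecture* is a layered directed acyclic graph with $a$ output nodes. Its $q$ non-input nodes are partitioned into *node classes* $K_1,\dots,K_\beta$, each contained in one layer. We number the classes so that earlier layers come first. The class $K_i$ has $\alpha_i$ nodes, all of indegree $d_i\ge1$. Each node reads its predecessors in an order fixed by the architecture; this accounts for the permutations of weights in [7].

A *net* assigns a weight vector $\mathbf w_i\in\mathbb R^{d_i}$ to each class $K_i$. A node of $K_i$ that reads $\mathbf x$ outputs the bit $H(\mathbf w_i\cdot\mathbf x)$, where $H(z)=1$ for $z\ge0$ and $H(z)=0$ for $z<0$. The proofs are the same under the convention $H(0)=0$.

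The *growth function* $g(m)$ is the largest number of $(m\times a)$-output matrices that the nets of the architecture produce on a fixed list of $m$ real input vectors. The *capacity* $c$ is the supremum of all $m$ with $g(m)\ge2^{ma-1}$, and is $0$ if there is no such $m$. It is at least the Vapnik-Chervonenkis dimension, which requires $g(m)=2^{ma}$.

Put $\hat d:=\max_i d_i$, $\hat\alpha:=\max_i\alpha_i$ and $\hat t:=\hat\alpha\beta/a$. The number $p$ of free weights and the number $q$ of non-input nodes satisfy
$$p=\sum_i d_i\le\beta\hat d,\qquad a\le q=\sum_i\alpha_i\le a\hat t .$$

## 3 Upper bounds for the capacity

### 3.1 One node class

A node class tests one weight vector against a list of vectors. For $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^D$ and a linear subspace $V\subseteq\mathbb R^D$, the resulting *patterns* form the set
$$P_n(V):=\big\{\big(H(\mathbf w\cdot\mathbf x_1),\dots,H(\mathbf w\cdot\mathbf x_n)\big)\ \big|\ \mathbf w\in V\big\}.$$

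**Theorem 1.** *If $\dim V=d$ and $\lambda\ge1$, then $|P_n(V)|\le\lambda^d(1+1/\lambda)^n$.*

*Proof.* We use induction on $n$, for all $V$ at once. For $n=0$ there is only the empty pattern. Let $n\ge1$. If $\mathbf x_n$ is orthogonal to $V$, the last bit is constant, so $|P_n(V)|=|P_{n-1}(V)|$ and we are done. Otherwise $V':=\{\mathbf w\in V\mid\mathbf w\cdot\mathbf x_n=0\}$ has dimension $d-1$.

Each pattern in $P_{n-1}(V)$ has one or two continuations in $P_n(V)$. Suppose it has two, given by $\mathbf u,\mathbf v\in V$. The segment from $\mathbf u$ to $\mathbf v$ meets $V'$, because the last bit changes. The first $n-1$ bits are constant on the segment, because half-spaces are convex. So the pattern also lies in $P_{n-1}(V')$. Hence
$$|P_n(V)|\le|P_{n-1}(V)|+|P_{n-1}(V')|\le(\lambda^d+\lambda^{d-1})(1+1/\lambda)^{n-1}=\lambda^d(1+1/\lambda)^n.\qquad\square$$

### 3.2 Structured multi-layer architectures

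**Theorem 2.** *Every architecture has capacity*
$$c\le\frac2a\Big(1+p\log_2\frac{3q}{a}\Big).$$
*In particular, if $\hat t\ge2$, then*
$$c\le8\,\frac{\beta\hat d}{a}\log_2\hat t=\mathcal O\Big(\frac{\beta\hat d}{a}\ln\hat t\Big).$$

*Proof.* Fix $m$ input vectors and reveal the output bits of the nodes class by class. Once the bits of $K_1,\dots,K_{i-1}$ are given, the $m\alpha_i$ vectors read by the nodes of $K_i$ are determined, since they come from earlier layers. By Theorem 1 there are then at most $\lambda^{d_i}(1+1/\lambda)^{m\alpha_i}$ possibilities for the bits of $K_i$. The bits of all classes include the output matrix, so multiplying over $i$ gives
$$g(m)\le\lambda^p(1+1/\lambda)^{mq}\le\lambda^p\exp(mq/\lambda).\tag{1}$$

Take $\lambda:=3q/a\ge3$. Since $\ln2>2/3$, the last factor is $\exp(ma/3)\le2^{ma/2}$. Thus $g(m)\ge2^{ma-1}$ implies
$$ma-1\le p\log_2\lambda+ma/2,$$
which is the first bound. If $\hat t\ge2$, then $\lambda\le3\hat t\le\hat t^{\,3}$ and $1\le p\log_2\hat t$. So $1+p\log_2\lambda\le4p\log_2\hat t\le4\beta\hat d\log_2\hat t$, which gives the second bound. $\square$

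This completes the proof of Theorem 4 of [7], and of its one-layer case, Theorem 3 of [7]. The assumptions $\beta\ge2$ and $\hat d\ge2$ made there are not needed.

*Remark.* The theorems of [7] state no constant, but the proof sketch for one layer names the factor $(2+2\ln2)/(\ln2)^2\approx7.05$ in front of $\frac{\beta\hat d}{a}\ln\hat t$. One more observation recovers this too.

For $d\ge1$ the factor $\lambda^d$ in Theorem 1 may be replaced by $3\lambda^{d-1}$. This is clear for $n=0$. It holds for $d=1$ because a line $\mathbb R\mathbf u$ gives only the patterns of $\mathbf u$, $\mathbf 0$ and $-\mathbf u$. For $d\ge2$ the induction step is unchanged.

With $\lambda:=4\hat t\ge8$, this replacement at least halves the bound (1). So $g(m)\ge2^{ma-1}$ implies $2^{ma}\le(4\hat t)^p\exp(ma/4)$. As $4\hat t\le\hat t^{\,3}$, we obtain for any number of layers
$$c\le\frac{3}{\ln2-1/4}\cdot\frac pa\ln\hat t<6.8\,\frac{\beta\hat d}{a}\ln\hat t .$$

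## 4 Conclusion

The capacity bound of Kröner and Moratz follows from inequality (1), which charges separately for free weights and for node evaluations. Weight sharing lowers the first charge and leaves the second unchanged. The logarithm arises because $\lambda$ is taken of order $q/a$, so that the $mq$ evaluations cost at most half of the $ma$ output bits.

The argument holds for every $m$. It requires no transformation of the architecture, no general position, and no separate treatment of weighted sums equal to zero. It also gives the bound in terms of the actual numbers $p$ and $q$, which can be much smaller than $\beta\hat d$ and $\beta\hat\alpha$.

The layers were used only to ensure that each class reads from the inputs and from earlier classes. Connections that skip layers are therefore allowed, and an adjustable threshold shared by a class counts as one more weight. As in [7], weights shared between a node and one of its descendants lie outside the model.
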